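# Coherent Orientation and the Structural Analysis Problem for Conditional Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural analysis problem asks whether the incidence graph of a conditional differential-algebraic system has a perfect matching in every state. We ask whether a positive answer guarantees coefficients for which the determinants of all states are nonzero and have the same sign. This is the condition for the associated piecewise linear system to have a unique solution for all constant terms. Let $\delta$ be the number of equations missed by a maximum matching of the incidences common to all states. We show that such coefficients exist if $\delta\le1$ or if the incidence graph is planar, and we give a counterexample with eight equations and $\delta=2$. Their existence can be decided in polynomial time when $\delta\le1$. It is NP-hard to decide when $\delta\le2$, $\exists\mathbb R$-hard when $\delta\le3$, and $\Sigma_2^p$-hard when $\delta$ is unrestricted. These hardness results hold for systems that have a perfect matching in every state and at most three variables per equation.

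**Keywords:** Differential-algebraic system, structural analysis, matching, coherent orientation, P-matrix, complexity.

## 1 Introduction

Models of circuits or hydraulic networks often contain *conditional* equations, which take one of two forms according to the value of a condition. A *state* of such a system fixes all the conditions, which are supposed independent. The *structural analysis problem* (SAP) is to decide whether, in every state, the equations can be matched with variables that appear in them. Lacroix, Mahjoub, Martin and Picouleau [7] proved that deciding whether some state has no such matching is NP-complete. Lacroix, Mahjoub and Martin [6] studied the associated polytope and developed a Branch-and-Cut algorithm.

For a square linear system without conditions, the matching test is exact: a perfect matching exists if and only if some choice of coefficients gives a unique solution [9]. A conditional system must also pass from one state to another. For this, the determinants of the states should not only be nonzero but have the same sign. This property is called *coherent orientation*.

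In this paper we ask whether the SAP is an exact test in this sense. *If every state has a perfect matching, can the coefficients be chosen so that the system is coherently oriented?* The answer depends on the *deficiency* $\delta$, the number of equations that cannot be matched using only the incidences present in all states. It is yes for $\delta\le1$, and can be no for $\delta=2$. We then show that the remaining test is hard even on systems that pass the SAP. It is NP-hard for $\delta\le2$, hard for the existential theory of the reals ($\exists\mathbb R$) for $\delta\le3$, and $\Sigma_2^p$-hard in general.

Coherent orientation is well understood when the coefficients are given. It is the row $\mathcal W$-property of Sznajder and Gowda [15]. It extends the P-matrix property, which is used to prove well-posedness of hybrid systems [12] and is co-NP-complete to recognize [2]. Kakimura [4] studied complementarity problems whose solution signs are determined by the signs of the data. The existence of a good matrix with a given zero pattern has been studied for Hurwitz stability [1, 11]. To our knowledge, this existence question has not been considered for the coherent orientation of conditional systems.

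Section 2 states the problem. Section 3 gives the positive results and the counterexample. Section 4 introduces the networks used in our reductions, and Section 5 proves the hardness results. Section 6 concludes.

## 2 Formulation

A *structure* $S$ consists of a set $U$ of $n$ equations, a subset $U_c$ of conditional equations, and a set $V$ of $n$ variables. Each equation $u$ has a *true branch* and a *false branch*, which are subsets of $V$ and coincide if $u\notin U_c$. A conditional equation with branches $B$ and $B'$ is written $B\mid B'$.

As in [6], $G$ is the bipartite graph that joins each equation to the variables of its branches, and $E^{tf}$ is the set of edges $uv$ such that $v$ lies in both branches of $u$. A state $\sigma$ selects one branch of each equation, and hence a subgraph $G_\sigma$. We call $S$ *solvable* if every $G_\sigma$ has a perfect matching. The *deficiency* $\delta(S)$ is $n$ minus the maximum size of a matching in $E^{tf}$.

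A *realization* of $S$ is a pair $(A^t,A^f)$ of real $U\times V$ matrices. Row $u$ of $A^t$ (resp. $A^f$) vanishes outside the true (resp. false) branch of $u$, and the two rows are equal if $u\notin U_c$. The matrix $A_\sigma$ takes each row from $A^t$ or $A^f$ according to $\sigma$. The realization is *coherent* if the numbers $\det A_\sigma$ are all positive or all negative. The structure is *coherent* if it has a coherent realization.

A coherent structure is clearly solvable. Since coherence is preserved by small perturbations, we may suppose that all permitted entries of a coherent realization are nonzero. The following known characterization explains the definition.

**Proposition 1 ([15]).** *For a realization $(A^t,A^f)$, the following are equivalent.*

1) *It is coherent.*
2) *$\Lambda A^t+(I-\Lambda)A^f$ is nonsingular for every diagonal matrix $\Lambda$ with entries in $[0,1]$.*
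3) *For all $a,b\in\mathbb R^n$, the system $\min(A^tx+a,\;A^fx+b)=0$, with the minimum taken componentwise, has exactly one solution.*

In 3), each equation uses its true branch when that branch has the smaller value. In 2), each switch is replaced by a gradual transition.

Condition 2) also concerns nonlinear systems. Take differentiable equations with structure $S$, and replace the time derivatives by implicit Euler difference quotients. At any point, the Jacobians of the branches form a realization. Hence, if $S$ is not coherent, some mixture of the branches has a singular Jacobian at that point, whatever the equations and the step size.

The *coherence problem* is to decide whether a given structure is coherent.

## 3 Solvability and coherence

In this section we give two classes of structures for which solvability implies coherence. We then show that the implication fails in general.

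### 3.1 Structures of deficiency at most one

**Theorem 1.** *A structure with $\delta\le1$ is coherent if and only if it is solvable. This can be decided in polynomial time.*

*Proof.* Let $M$ be a maximum matching in $E^{tf}$. In both branches, give coefficient $1$ to the edges of $M$ and coefficient $-1/n$ to all other incidences. Order the rows and columns so that $M$ occupies the first diagonal positions. In any state, the block covered by $M$ is $I-Q$, where $Q\ge0$ has row sums less than $1$. Thus $\det(I-Q)>0$ and $(I-Q)^{-1}=\sum_{k\ge0}Q^k$. If $\delta=0$, the structure is therefore always coherent.

Suppose that $\delta=1$, and let $u_0$ and $v_0$ be the equation and the variable missed by $M$. Then

$$A_\sigma=\begin{pmatrix}I-Q&-b\\-c&-d\end{pmatrix},\qquad \det A_\sigma=-\det(I-Q)\Big(d+\sum_{k\ge0}cQ^kb\Big),$$

where $b,c,d\ge0$. If $G_\sigma$ has a perfect matching, it has an $M$-augmenting path from $u_0$ to $v_0$. This path contributes a positive term to the last factor. So if $S$ is solvable, all the determinants are negative.

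To decide solvability, first mark $v_0$. Then, as long as possible, mark a variable whose partner in $M$ has an already marked variable in each of its branches.

If both branches of $u_0$ contain a marked variable, then in every state we obtain an augmenting path by moving from $u_0$ to variables marked earlier and earlier. Otherwise, let $k$ be the number of unmarked variables. For $u_0$ and for the partners of these variables, select a branch without marked variables. These $k+1$ equations then involve at most $k$ variables, so $S$ is not solvable. □

### 3.2 Planar structures

**Proposition 2.** *A solvable structure is coherent if $G$ is planar. In particular, a solvable structure is coherent if each equation has at most two variables, counting both branches.*

*Proof.* By Kasteleyn's theorem [5], the edges of a planar bipartite graph can be given signs so that all nonzero terms in the determinant of its signed biadjacency matrix have the same sign. Use these signs as coefficients. Then $\det A_\sigma$ is, up to a fixed sign, the number of perfect matchings of $G_\sigma$.

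For the second claim, each component of $G$ has as many equations as variables, since $G$ has a perfect matching. It therefore has no more edges than nodes, and is planar. □

### 3.3 A solvable structure that is not coherent

Let $S_0$ be the following structure, where $eq_0$ is not conditional.

| Equation | True branch | False branch |
|---|---|---|
| $eq_0$ | $w_1,w_2,w_3$ | $w_1,w_2,w_3$ |
| $eq_1$ | $z_1,w_2$ | $z_1,w_3$ |
| $eq_2$ | $z_2,w_1$ | $z_2,w_3$ |
| $eq_3$ | $z_3,w_1$ | $z_3,w_2$ |
| $eq_4$ | $y,w_2$ | $y,w_3$ |
| $eq_5$ | $y',w_2,z_2$ | $y',w_3,z_3$ |
| $eq_6$ | $w_1$ | $y$ |
| $eq_7$ | $w_1,z_1$ | $y'$ |

**Theorem 2.** *The structure $S_0$ has deficiency two and is solvable, but it is not coherent.*

*Proof.* The equations $eq_0,\dots,eq_5$ are matched in $E^{tf}$ with $w_3,z_1,z_2,z_3,y,y'$, and no edge of $E^{tf}$ meets $eq_6$ or $eq_7$. Hence $\delta=2$.

Take a realization whose permitted entries are nonzero. Use $eq_0,\dots,eq_5$ to eliminate the six matched variables, and call the coefficients of the matched edges *pivots*. Then $w_1,w_2,w_3$ become pairwise independent linear forms in $w_1,w_2$, which do not depend on the state. Write $[\cdot,\cdot]$ for the determinant of two such forms.

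The equations $eq_6$ and $eq_7$ become

$$\ell=\lambda_iw_i,\qquad \ell'=\mu_jw_j+\mu_{jh}w_h,\qquad h\ne j.$$

The index $i$ is selected by $eq_6$ and $eq_4$, the index $j$ by $eq_7$ and $eq_5$, and $h$ by $eq_j$. Every triple $(i,j,h)$ with $h\neq j$ occurs. The coefficients $\lambda_i,\mu_j,\mu_{jh}$ are nonzero and depend only on their subscripts. Up to a fixed sign,

$$\det A_\sigma=\pi(\sigma)\,[\ell,\ell'],\tag{1}$$

where $\pi(\sigma)$ is the product of the pivots.

If $i=j$, then $[\ell,\ell']\ne0$. If $i\ne j$, the same holds when the coefficient of $w_h$ in $eq_j$ is small enough. So every state has a nonsingular realization, and $S_0$ is solvable.

Now suppose that the realization is coherent. For each of $eq_1,\dots,eq_5$, there is a state in which changing its branch affects neither $\ell$ nor $\ell'$. By (1), its two pivots have the same sign. Hence $\pi(\sigma)$ has constant sign, and so does $[\ell,\ell']$.

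Taking $h=i$, we find that the six numbers $\lambda_i\mu_j[w_i,w_j]$, $i\ne j$, have the same sign. Their product is therefore positive. But this product equals

$$-\Big(\prod_i\lambda_i\mu_i\prod_{i<j}[w_i,w_j]\Big)^2,$$

a contradiction. □

The last step is the classical parity argument showing that $K_{3,3}$ has no Kasteleyn signing. Here the six terms are isolated in six different states, while every other state keeps a perfect matching.

## 4 Switching networks

A *network of width $r$* has inputs $x_1,\dots,x_r$ and a sequence of gates. Each gate defines a new variable from distinct earlier ones, in one of two ways.

- A *sum* $z=\mathrm{sum}(z_1,\dots,z_k)$ gives $z=c_1z_1+\dots+c_kz_k$.
- A *switch* gives $z=c_1z_1$ or $z=c_2z_2$, according to its own condition.

There are $r$ distinguished gates $o_1,\dots,o_r$, the *outputs*, which are not used by other gates. A *weighting* assigns real values to all the coefficients $c_i$.

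Given a weighting and a state $\tau$ of the switches, the outputs are linear forms in the inputs. Let $O_\tau$ be the $r\times r$ matrix whose rows are these forms. We write $O[J]$ for the principal submatrix indexed by $J$, with $\det O[\emptyset]=1$. A *P-matrix* is a matrix whose principal minors are all positive.

The network is *coherent* if some weighting makes every $O_\tau$ a P-matrix. It is *regular* if, for each $\tau$, some weighting makes all principal minors of $O_\tau$ nonzero.

With a network $\mathcal N$ we associate a structure $S(\mathcal N)$, whose variables are the inputs and the gates. Its equations are:

- $\{z,z_1,\dots,z_k\}$ for each sum;
- $\{z,z_1\}\mid\{z,z_2\}$ for each switch;
- $\{o_j\}\mid\{x_j\}$ for $j=1,\dots,r$.

**Proposition 3.** *If $\mathcal N$ has width $r$, then $\delta(S(\mathcal N))\le r$. If $\mathcal N$ is regular, then $S(\mathcal N)$ is solvable. Moreover, $S(\mathcal N)$ is coherent if and only if $\mathcal N$ is coherent.*

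*Proof.* The edges joining each gate to its own equation form a matching in $E^{tf}$, which gives the bound on $\delta$. Call the coefficients of these edges pivots.

Consider a realization with nonzero pivots. Solving each gate equation for its gate gives a weighting. Let $\gamma_j$ and $\beta_j$ be the coefficients of $o_j$ and $x_j$ in $\{o_j\}\mid\{x_j\}$. A state of $S(\mathcal N)$ is a pair $(\tau,J)$, where $J$ is the set of indices $j$ for which $\{o_j\}$ is selected.

Place the gates first among both the rows and the columns. Their block is triangular, and eliminating it gives

$$\det A_{\tau,J}=\pi(\tau)\prod_{j\in J}\gamma_j\prod_{j\notin J}\beta_j\;\det O_\tau[J],\tag{2}$$

where $\pi(\tau)$ is the product of the pivots.

Every weighting arises from a realization in which the pivots, the $\beta_j$ and the $\gamma_j$ all equal $1$. Then $\det A_{\tau,J}=\det O_\tau[J]$. This proves the claim on solvability, and shows that coherence of $\mathcal N$ implies that of $S(\mathcal N)$.

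Conversely, take a coherent realization whose permitted entries are nonzero. Dividing (2) by $\det A_{\tau,\emptyset}$ shows that $\mathrm{diag}(\gamma_j/\beta_j)\,O_\tau$ is a P-matrix for every $\tau$. Multiplying the weights of the gate $o_j$ by $\gamma_j/\beta_j$ gives the required weighting. □

We shall use two abbreviations. First, a sum of more than two terms can be replaced by a chain of sums of two terms without changing the attainable forms. So we may always suppose that each equation of $S(\mathcal N)$ has at most three variables.

Second, a *selector* $\mathrm{sel}(z_1,\dots,z_k)$ is a chain of $k-1$ new switches, or a one-term sum if $k=1$. In each state its value is $c_iz_i$ for some $i$. Every $i$ occurs, $c_i$ depends only on $i$, and the $c_i$ can be prescribed arbitrarily.

## 5 Complexity

In this section we prove the following theorem.

**Theorem 3.** *Restricted to solvable structures with at most three variables per equation, the coherence problem is*

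1) *NP-hard for $\delta\le2$,*
2) *$\exists\mathbb R$-hard for $\delta\le3$,*
3) *$\Sigma_2^p$-hard when $\delta$ is unrestricted.*

By Proposition 3, it suffices to give reductions to the coherence of regular networks of width two, of width three, and of arbitrary width.

### 5.1 Deficiency two

An instance of BETWEENNESS is a nonempty family $\mathcal B$ of ordered triples of distinct elements of $\{1,\dots,m\}$. A solution consists of reals $\xi_1,\dots,\xi_m$ such that $\xi_j$ lies strictly between $\xi_i$ and $\xi_k$ for every $(i,j,k)\in\mathcal B$. Deciding whether a solution exists is NP-complete [10].

With each $(i,j,k)\in\mathcal B$ we associate two *guards*, $(i;j,k)$ and $(k;i,j)$. A guard $(a;b,c)$ is *satisfied* if $(\xi_a-\xi_b)(\xi_a-\xi_c)>0$. Thus $\xi$ is a solution if and only if it satisfies all the guards.

The following gates will be used with $r=2$ here, and with $r=3$ in Section 5.2:

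$$\begin{aligned}
w_i&=\mathrm{sum}(x_1,\dots,x_r)&&\text{for } i=1,\dots,m,\\
d_g&=\mathrm{sum}\big(w_a,\mathrm{sel}(w_b,w_c)\big)&&\text{for each guard } g=(a;b,c),\\
o_1&=\mathrm{sel}(w_1,\dots,w_m),\\
o_2&=\mathrm{sel}(d_g: g\text{ a guard}).
\end{aligned}\tag{3}$$

Write $p_i=x_1+\xi_ix_2+\eta_ix_3$, where the last term is omitted if $r=2$.

**Proposition 4.**

1) *Suppose that a weighting makes the leading principal minors of orders one and two of every $O_\tau$ positive. Then each $w_i$ is a nonzero multiple of a form $p_i$, and $\xi$ is a solution of $\mathcal B$. The possible values of the first two outputs are*
$$o_1=\alpha_ip_i,\qquad o_2=\theta_gp_a+\theta_{gh}p_h\qquad\big(g=(a;b,c),\ h\in\{b,c\}\big),\tag{4}$$
*where $\alpha_i>0$ and $\theta_g(\xi_a-\xi_h)>0$.*

2) *If $\xi$ is a solution of $\mathcal B$ and $\eta$ is arbitrary, there is a weighting with $w_i=p_i$ such that, in every state, the leading $2\times2$ block of $O_\tau$ is upper triangular with positive diagonal.*

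*Proof.* 1) When $o_1$ selects $w_i$, its $x_1$-coefficient is a positive number $\alpha_i$. So $w_i$ is a nonzero multiple of a form $p_i$, and (4) follows. The coefficient $\theta_g$ does not depend on $h$, since $w_a$ enters $d_g$ outside the inner selector.

Take a state in which $o_2$ selects $g$ and $h$, and $o_1$ selects $w_h$. The leading minor of order two is $\alpha_h\theta_g(\xi_a-\xi_h)$, so this number is positive. Applying this with $h=b$ and $h=c$ shows that $g$ is satisfied.

2) Give all the selectors coefficients $1$. Let $d_g$ be the difference between $w_a$ and the selected $w_h$, multiplied by the sign of $\xi_a-\xi_b$. Then $o_1$ has $x_1$-coefficient $1$. The output $o_2$ has $x_1$-coefficient $0$ and $x_2$-coefficient $|\xi_a-\xi_h|>0$. □

*Proof of Theorem 3, part 1).* By Proposition 4, the network (3) with $r=2$ is coherent if and only if $\mathcal B$ has a solution.

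It remains to check regularity. In any state, $o_1$ receives one of the $w_i$, and $o_2$ receives two distinct ones. So there are distinct indices $i_1,i_2$ such that $o_j$ receives $w_{i_j}$. Set $w_{i_j}=x_j$, give weight $1$ to the active path from $w_{i_j}$ to $o_j$, and set the other weights to $0$. Then $O_\tau=I$. □

### 5.2 Deficiency three

We use the following form of the theorem of Mnëv [8] and Shor [13]. Let $\chi$ be an alternating map from the ordered triples of distinct elements of a finite set to $\{+,-\}$. It is $\exists\mathbb R$-complete to decide whether $\chi$ is *realizable*, that is, whether there are vectors in $\mathbb R^3$ whose determinants have these signs.

We first put this problem in a sorted form. Reversing all signs that involve a given element preserves realizability. Fix two elements $0$ and $f$, and use such reversals to obtain $\chi(0,f,j)=+$ for every other $j$.

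In a realization, we may take the vector of $0$ to be $(0,0,1)$. The projections of the other vectors on the first two coordinates then lie in an open half-plane. After a rotation and positive scalings, these vectors have the form $p_i=(1,\xi_i,\eta_i)$, and $\chi(0,i,j)$ is the sign of $\xi_j-\xi_i$.

So the relation $\chi(0,i,j)=+$ must be a linear order. If it is not, the reduction outputs a fixed negative instance from Section 5.1. Otherwise, number the elements other than $0$ as $3,\dots,m$ in this order. Then $\chi$ is realizable if and only if there are $p_3,\dots,p_m$ such that

$$\xi_3<\dots<\xi_m,\qquad \operatorname{sign}\det(p_i,p_j,p_k)=\chi(i,j,k)\quad(3\le i<j<k\le m).\tag{5}$$

Add two elements $1$ and $2$. A *request* $(k;i,j)$, with $i<j$, will ask that $\det(p_i,p_j,p_k)>0$. We make the following requests:

- $(k;1,2)$ and $(1;2,k)$, for every $k\ge3$;
- for $3\le i<j<k$, the request $(k;i,j)$ if $\chi(i,j,k)=+$, and $(j;i,k)$ otherwise.

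Take the gates (3) with $r=3$ and $\mathcal B=\{(i,j,k):1\le i<j<k\le m\}$. Complete the network with

$$\begin{aligned}
\ell_q&=\mathrm{sum}(w_i,w_j)&&\text{for each request } q=(k;i,j),\\
e_k&=\mathrm{sum}\big(w_k,\mathrm{sel}(\ell_q: q\text{ has first index }k)\big)&&\text{for } k\ne2,\\
o_3&=\mathrm{sel}(e_k:k\ne2).
\end{aligned}$$

*Proof of Theorem 3, part 2).* In every state, $o_j$ receives $j$ distinct gates among $w_1,\dots,w_m$. So we can choose distinct representatives and obtain $O_\tau=I$, as in Section 5.1. The network is therefore regular. We show that it is coherent if and only if (5) has a solution.

(⇐) Extend a solution of (5) by choosing $\xi_1<\xi_2<\xi_3$ and $\eta_1=\eta_2<\min_{k\ge3}\eta_k$. All the requests are then met. Weight the gates (3) as in Proposition 4.

For $q=(k;i,j)$, let $\ell_q$ be the affine combination of $p_i$ and $p_j$ whose $x_2$-coefficient is $\xi_k$. Give the new selectors coefficients $1$, and let $e_k$ be $w_k$ minus the selected $\ell_q$. Then

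$$o_3=\frac{\det(p_i,p_j,p_k)}{\xi_j-\xi_i}\,x_3,$$

with a positive coefficient. Every $O_\tau$ is upper triangular with positive diagonal, and is hence a P-matrix.

(⇒) Consider a weighting that makes every $O_\tau$ a P-matrix. By Proposition 4, the sequence $\xi_1,\dots,\xi_m$ is strictly monotone.

Let $q=(k;i,j)$ be a request. At least one of $i,j$ is the smallest or the largest of the three indices. So there is a guard $g=(a;b,c)$ with $\{b,c\}=\{h,k\}$ and $\{a,h\}=\{i,j\}$.

Take a state in which $o_1$ selects $w_h$, $o_2$ selects $g$ and $h$, and $o_3$ selects $e_k$ and $\ell_q$. Then $o_3$ is $\zeta_kp_k$ plus a combination of $p_i$ and $p_j$, where $\zeta_k$ depends only on $k$. By (4),

$$0<\det O_\tau=\alpha_h\theta_g\zeta_k\det(p_h,p_a,p_k).$$

Since $\alpha_h>0$ and $\theta_g$ has the sign of $\xi_a-\xi_h$, we obtain

$$\zeta_k\,\frac{\det(p_i,p_j,p_k)}{\xi_j-\xi_i}>0\qquad\text{for every request }(k;i,j).\tag{6}$$

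The denominators in (6) all have the same sign. The requests $(k;1,2)$ and $(1;2,k)$ have equal determinants, so $\zeta_k$ has the sign of $\zeta_1$ for every $k\ge3$. Thus the determinants of all the requests have the same sign.

Negate all the $\xi_i$ if necessary to make them increasing. Then negate all the $\eta_i$ if necessary to make these determinants positive. This gives a solution of (5). □

### 5.3 Arbitrary deficiency

The last reduction uses networks without switches, so we write $O$ for $O_\tau$. We need a way to disregard certain combinations of conditions. It is provided by the P-matrix completion argument of Johnson and Kroschel [3], which we recall.

**Proposition 5.** *Let $O$ be a real square matrix and $K$ a graph on its index set. If $\det O[J]>0$ for every stable set $J$ of $K$, then the entries $O_{ab}$ and $O_{ba}$, for the edges $ab$ of $K$, can be changed so that all principal minors are positive. The same holds with "nonzero" in place of "positive".*

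*Proof.* We use induction on the number of edges. For an edge $ab$, add $t$ to $O_{ab}$ and $-t$ to $O_{ba}$. Let $J$ be stable in $K-ab$.

If $J$ does not contain both $a$ and $b$, it is stable in $K$ and its minor is unchanged. Otherwise its minor is a polynomial in $t$ with leading term $t^2\det O[J\setminus\{a,b\}]$, and $J\setminus\{a,b\}$ is stable in $K$. For large $t$, the hypothesis therefore holds for $K-ab$. □

Let $H$ be a loopless multigraph whose edges have a reference orientation. A *gain function* $\rho$ assigns a nonzero real to each edge. An edge $e$ traversed forwards has gain $\rho(e)$, and traversed backwards has gain $1/\rho(e)$. The gain $\rho(C)$ of a directed cycle is the product of the gains along it.

Let $\mathcal A$ be a list of *arcs*. Each arc $a$ is a copy of an edge $e(a)$, traversed from a tail $s(a)$ to a head $h(a)$. We suppose that every node is a tail. Let $K$ be a graph on $\mathcal A$ in which any two arcs with the same tail or the same edge are adjacent. We call $\rho$ *admissible* if $\rho(C)<1$ for every directed cycle $C$ whose arcs form a stable set of $K$.

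Consider the network with inputs $x_a$, $a\in\mathcal A$, and gates

$$\begin{aligned}
y_v&=\mathrm{sum}(x_a:s(a)=v)&&\text{for each node }v,\\
w_e&=\mathrm{sum}(y_v,y_{v'})&&\text{for each edge }e=vv',\\
o_a&=\mathrm{sum}\big(w_{e(a)},\ x_b: ab\in K\big)&&\text{for each arc }a.
\end{aligned}\tag{7}$$

**Proposition 6.** *The network (7) is regular. It is coherent if and only if an admissible gain function exists.*

*Proof.* Denote by $c_a$ the weight of $x_a$ in $y_{s(a)}$, by $W_{ev}$ that of $y_v$ in $w_e$, and by $\gamma_a$ that of $w_{e(a)}$ in $o_a$. Put $W_{ev}=0$ if $v$ is not an end of $e$. If $a$ and $b$ are equal or non-adjacent, then

$$O_{ab}=\gamma_aW_{e(a),s(b)}\,c_b.$$

The other entries of $O$ can be changed freely through the remaining weights.

Suppose that the weights $W_{ev}$ are nonzero at both ends of every edge. For $e$ oriented from $v$ to $v'$, set $\rho(e)=-W_{ev'}/W_{ev}$. The arcs of a stable set $J$ have distinct tails, so

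$$O[J]=\mathrm{diag}\big(\gamma_aW_{e(a),s(a)}\big)\,(I-N)\,\mathrm{diag}(c_a),$$

where $N_{ab}$ is the gain of $a$ if $h(a)=s(b)$, and $0$ otherwise. Each row of $N$ has at most one nonzero entry. Hence the directed cycles in $J$ are disjoint, and

$$\det O[J]=\prod_{a\in J}O_{aa}\prod_{C\subseteq J}\big(1-\rho(C)\big).\tag{8}$$

If $O$ is a P-matrix, we may suppose by perturbation that all weights are nonzero. Then (8) with $J=C$ shows that $\rho$ is admissible.

Conversely, given $\rho$, take $W_{ev}=1$, $W_{ev'}=-\rho(e)$, $c_a=1$ and $\gamma_a=1/W_{e(a),s(a)}$. Then $O_{aa}=1$. If $\rho$ is admissible, (8) and Proposition 5 give a weighting for which $O$ is a P-matrix.

Finally, take distinct primes as gains. A stable cycle uses distinct edges, so its gain is not $1$. Regularity follows from (8) and the second statement of Proposition 5. □

*Proof of Theorem 3, part 3).* Let $\varphi(X,Y)$ be a Boolean formula in conjunctive normal form. It is $\Sigma_2^p$-complete to decide whether some assignment of $X$ makes $\varphi$ unsatisfiable [14].

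We build $H$ from $L$ layers, one for each variable of $X$ and one for each clause. We may suppose that $L\ge3$. The nodes are $v_1,\dots,v_L$, with $v_{L+1}=v_1$. Layer $j$ consists of parallel edges oriented from $v_j$ to $v_{j+1}$. It has two auxiliary edges $f_j,f'_j$, and some *literal edges*. A variable layer has one literal edge for the variable and one for its negation. A clause layer has one for each literal of the clause.

The arcs are divided into groups, and arcs of different groups are adjacent in $K$. Every group but the last is a single directed cycle $C$, with no adjacency inside it, and so imposes $\rho(C)<1$. Using both a cycle and its reverse, in two groups, imposes $\rho(C)<0$.

Writing $\Pi=\prod_j\rho(f_j)$, we use such groups to impose the following conditions.

a) $\rho(f_j)/\rho(f'_j)<0$ for every $j$, and $\rho(e)/\rho(f'_j)<0$ for every literal edge $e$ of a clause layer $j$.

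b) $\rho(e)/\rho(e')<0$ for the two literal edges $e,e'$ of each variable layer.

c) $\rho(f_j)/\rho(e)<1$ for every literal edge $e$ of every layer $j$.

d) $\Pi\,\rho(f'_1)/\rho(f_1)<0$ and $1/\Pi<1$.

The last group contains a forward copy of every literal edge. Two of these arcs are adjacent if they lie in the same layer or carry opposite literals. This group imposes one further condition.

e) Every choice of one literal edge per layer, without opposite literals, has gain less than $1$.

The construction has polynomial size, and $K$ has the required property. By Proposition 6, it remains to show that a)–e) can be satisfied if and only if some assignment of $X$ makes $\varphi$ unsatisfiable.

(⇒) By a) and d), we have $\Pi>0$, and hence $\Pi>1$. For a literal edge $e$ of layer $j$, let $\kappa(e)=\rho(e)/\rho(f_j)$. By c), either $\kappa(e)<0$ or $\kappa(e)>1$. By a), $\kappa(e)>1$ in the clause layers. By b), exactly one literal edge of each variable layer has $\kappa(e)>1$. Assign $X$ so that these literals are true.

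If this assignment extended to one satisfying $\varphi$, we could choose a true literal in every layer. The resulting cycle would have gain $\Pi\prod\kappa(e)>1$, contradicting e).

(⇐) Fix an assignment of $X$ that makes $\varphi$ unsatisfiable. Set $\rho(f_j)=2$ and $\rho(f'_j)=-1$. Give gain $-3^{-L}$ to the false literal of each variable layer, and gain $3$ to all other literal edges. Conditions a)–d) hold.

A choice as in e) must use a false literal in some variable layer, since otherwise it would extend the assignment to one satisfying $\varphi$. Its gain therefore has absolute value at most $3^{L-1}\cdot3^{-L}<1$. □

## 6 Concluding remarks

A positive answer to the SAP guarantees a coherently oriented realization when the deficiency is at most one, or when each equation has at most two variables. By Theorems 2 and 3, neither bound can be increased. Every coherent realization that we construct gives an edge of $E^{tf}$ the same coefficient in both branches. So all our conclusions remain valid if this is required in the definition.

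Theorem 3 also limits the polyhedral approach. The formulation of [6] has polynomially many binary variables and constraints that can be separated in polynomial time. The feasibility of any such program is in NP. Unless NP = co-NP, neither coherence nor its failure can therefore be expressed, for general structures, by a program of this kind constructed in polynomial time.

We have proved hardness but not completeness, and the exact complexity of the coherence problem remains open. We also do not know whether it is already $\exists\mathbb R$-hard for $\delta=2$.
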